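# A Short Proof of Rank Control and Convergence for Mini-batched RMSG

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora and Marinov (2019) showed that mini-batched $\ell_2$-regularized matrix stochastic gradient, a convex method for streaming PCA, converges at rate $1/t$ with high probability while all of its iterates remain rank-$k$ projections. We give a short proof of this theorem for the same algorithm and the same parameters. The proof uses elementary linear algebra, the nonexpansiveness of Euclidean projection, and McDiarmid's inequality. It needs no matrix concentration inequality, no eigenvector perturbation theorem, and no tail bound for stochastic gradient descent. The resulting bound is smaller than the original by a factor of $4k\log(3e/\delta)/\Delta^2$, where $\Delta$ is the eigengap and $\delta$ the failure probability. The same estimates also sharpen their bound in expectation.

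## 1 Introduction

Streaming principal component analysis (PCA) asks for the leading $k$-dimensional eigenspace of $C=\mathbb E[xx^\top]\in\mathbb R^{d\times d}$, given one pass over independent copies of a random vector $x$. As an optimization problem, it reads

$$
\underset{U\in\mathbb R^{d\times k}}{\text{maximize}}\ \ \operatorname{Tr}(U^\top CU)\qquad\text{subject to}\quad U^\top U=I_k. \tag{1}
$$

Oja's algorithm works on this non-convex problem directly. The alternative is to replace $UU^\top$ by a point of the convex hull of the rank-$k$ projections. With a quadratic regularizer, this gives

$$
\underset{P=P^\top}{\text{maximize}}\ \ \operatorname{Tr}(PC)-\frac\lambda2\|P\|_F^2\qquad\text{subject to}\quad \operatorname{Tr}P=k,\ \ 0\preceq P\preceq I. \tag{2}
$$

Projected stochastic gradient descent (SGD) on Problem 2 is called regularized matrix stochastic gradient (RMSG). Its steps are cheap only while the iterates have low rank. Arora & Marinov (2019), henceforth AM, introduced a variant with a warm start and mini-batches, called MB-RMSG. Their main result, Theorem 4.2 of that paper, says that with high probability every iterate is a rank-$k$ projection and the suboptimality decays as $1/t$.

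Their proof analyzes how the projection thresholds eigenvalues, and then calls on three substantial results. These are the Davis–Kahan theorem, the matrix Bernstein inequality, and a tail bound of Harvey et al. (2019) for recursions whose noise scales with the current error.

We show that all three can be avoided. In MB-RMSG, changing one sample moves an iterate by no more than it would move a suitably scaled sample mean. McDiarmid's inequality therefore controls the iterates in the same way that it controls the mini-batches. Rank control is a separate, deterministic induction. The complete proof is in Appendix A.

## 2 Related Work

The convex formulation of PCA was used for online learning by Warmuth & Kuzmin (2008). Arora et al. (2013) applied SGD to it, and Mianjy & Arora (2018) added the regularizer and showed that it preserves the optimum when $\lambda$ is below the eigengap. Garber (2018) controlled the rank for $k=1$ using a warm start and mini-batches, and AM treated general $k$. We keep their idea that a nearly optimal projection and an accurate gradient force the next iterate to have rank $k$.

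We know of no other proof of the theorem of AM, but two later results are close. Garber (2020) controls the rank of mini-batched SGD on the trace-one spectrahedron. He obtains the rate $\log T/\sqrt T$ with constant probability, using the Davis–Kahan theorem together with matrix and martingale concentration. Fisher & Garber (2022) work on the feasible set of Problem 2 with exact gradients, and their rank guarantee holds in a ball that shrinks with the step size. Chandak (2026) and Zhu et al. (2026) give elementary high-probability analyses of contractive stochastic approximation and of a batched variant of SGD, respectively. Neither addresses MB-RMSG.

Our ingredients have precedents. Combining replace-one stability with McDiarmid's inequality is the method of Bousquet & Elisseeff (2002), and Hardt et al. (2016) proved such stability for SGD. Frikha & Menozzi (2012), Dedecker & Fan (2014) and Fan et al. (2021) derive concentration of contractive iterations from their Lipschitz dependence on the noise. The lower bound in Lemma A.1 is a form of the curvature lemma of Vu et al. (2013), and the projection criterion in that lemma also appears in AM and in Fisher & Garber (2022). The comparison point in Lemma A.2(a) is customary in analyses of proximal gradient descent. For the bound in expectation we use, as AM do, the suffix averages of Shamir & Zhang (2013). Our contribution is the short argument assembled from these pieces and the sharper bounds it yields.

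## 3 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. Fix $1\le k<d$. A symmetric matrix $M$ has eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_d(M)$ and eigengap $\Delta(M)=\lambda_k(M)-\lambda_{k+1}(M)$. The orthogonal projection onto its top $k$ eigenvectors is $\text{Top-k}(M)$, with ties broken by a fixed rule. We set

$$
\Delta=\Delta(C),\qquad P^*=\text{Top-k}(C),\qquad f(P)=\langle P^*-P,\,C\rangle .
$$

The feasible set of Problem 2 is $\mathcal P_k$, and $\Pi$ is the Frobenius projection onto it. As for any closed convex set, $\Pi$ is nonexpansive, and a point $R\in\mathcal P_k$ equals $\Pi(M)$ if and only if

$$
\langle M-R,\,Q-R\rangle\le0\qquad\text{for all }Q\in\mathcal P_k. \tag{3}
$$

## 4 Algorithm and Main Result

We assume throughout that $\|x\|\le1$ almost surely and that $\Delta>0$. In particular, $0\preceq C\preceq I$ and $\Delta\le1$. Given $\delta\in(0,1)$ and a horizon $T$, let

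$$
\lambda=\frac\Delta2,\qquad \tau=\frac{128\log(1/\delta)}{\Delta^3},\qquad L_0=\log\frac{3ed}\delta,\qquad L=\log\frac{3edT}\delta,
$$

and take any integer batch sizes

$$
n_0\ge\frac{128\,kL_0\log(3e/\delta)}{\Delta^5},\qquad n\ge\frac{8(k+1)^2L}{\Delta^2}. \tag{4}
$$

These are the parameters of Algorithm 2 of AM, where $\tau$ is written $1/\gamma$.

> **Algorithm 1: MB-RMSG (Arora & Marinov, 2019)**
>
> 1. Let $C_0$ be the average of $xx^\top$ over $n_0$ samples, and set $P_1=\text{Top-k}(C_0)$.
> 2. For $t=1,\dots,T-1$, let $C_t$ be the average of $xx^\top$ over $n$ fresh samples, and set
> $$\eta_t=\frac1{\lambda(t+\tau)},\qquad P_{t+1}=\Pi\big((1-\lambda\eta_t)P_t+\eta_tC_t\big).$$

**Theorem 1.** *With probability at least $1-\delta/2$, for all $t\le T$ the iterate $P_t$ is a rank-$k$ projection matrix and*

$$
\langle P^*-P_t,\,C\rangle\le\frac12\|P_t-P^*\|_F^2\le\frac{8}{k\,(t+\tau-1)}. \tag{5}
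$$

Theorem 4.2 of AM asserts the same rank property with probability $1-\delta$, together with the bound

$$
\langle P^*-P_t,\,C\rangle\le\frac{32\log(3e/\delta)}{\Delta^2\,(t+\tau-1)}.
$$

It follows from Theorem 1 because $8/k\le32\log(3e/\delta)/\Delta^2$.

AM also give a bound in expectation, their Theorem 4.3. Let $\mathcal A$ be the event that all iterates are rank-$k$ projections and that $\|C_t-C\|\le\Delta/(8(k+1))$ for every mini-batch $t\ge1$. Their bound on $\mathbb E[f(P_T)\mid\mathcal A]$ is $\tilde O\big(\Delta/T+\min\{d\Delta,1\}/(kT)\big)$. The second term and the logarithms can be removed.

**Theorem 2.** *Algorithm 1 satisfies*

$$
\mathbb E\,\langle P^*-P_T,\,C\rangle\le\frac{4\Delta}{kT}.
$$

*If moreover $\|x\|^2\le1/2$ almost surely, or $n$ is at least four times its lower bound in (4), then $\mathbb P(\mathcal A)\ge1-\delta$ and $\mathbb E[f(P_T)\mid\mathcal A]\le16\Delta/(kT)$.*

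The normalization $\|x\|^2\le1/2$ is the one AM adopt in their appendix (Theorem B.5). The claim about $\mathbb P(\mathcal A)$ is false without some such condition, as Appendix B.2 shows.

**Computational cost.** On the event of Theorem 1, every application of $\Pi$ is a Top-k computation, so the low-rank implementation of AM applies unchanged. By Theorem 2, expected suboptimality $\epsilon\le\Delta/k$ is reached in $O(\Delta/(k\epsilon))$ steps. These steps use $\tilde O(k/(\epsilon\Delta))$ samples after the warm start.

## 5 Proof sketch

Put $E_t=C_t-C$ and $w_t=\lambda(t+\tau-1)$. Then $w_{t+1}=w_t+\lambda=1/\eta_t$, and the update becomes

$$
P_{t+1}=\Pi(M_t),\qquad M_t=\frac{w_tP_t+C_t}{w_{t+1}}. \tag{6}
$$

Let $(P'_t)$ be a second run of (6), with inputs $(C'_t)$. Since $\Pi$ is nonexpansive,

$$
w_{t+1}\|P_{t+1}-P'_{t+1}\|_F\le\big\|w_t(P_t-P'_t)+C_t-C'_t\big\|_F. \tag{7}
$$

We use (7) twice. Comparison with the noiseless run, which stays at $P^*$, bounds the second moment of $w_t\|P_t-P^*\|_F$. Comparison with a run in which one sample is replaced shows that this quantity has bounded differences. McDiarmid's inequality then gives the rate. The union bound over $t$ costs a factor $\log(T/\delta)$, which the batch size already contains.

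For the rank, one application of (3) shows that accurate mini-batches keep $f(P_t)\le\Delta/16$. Testing $M_t$ on the range and kernel of $P_t$ then gives $\Delta(M_t)\ge1$, and on such matrices $\Pi$ agrees with Top-k.

## 6 Discussion

The proof of Theorem 1 uses two features of MB-RMSG: its update is a contraction, and its gradient noise does not depend on the iterate. AM expand the squared distance to $P^*$, which produces a martingale whose increments depend on that distance. This is why they need the theorem of Harvey et al. (2019). The distance itself has bounded differences, so the difficulty does not arise here. Matrix Bernstein is unnecessary because the rank condition tolerates Frobenius error $\Delta/4$, and the Davis–Kahan theorem is replaced by the two-line estimate (10).

**A further shortcut.** If $\delta\le1/e$, the right-hand side of (5) is at most $\Delta/16$. The distance bound then supplies the hypothesis of Lemma A.2(b), and Theorem 1 does not need Lemma A.2(a). We keep part (a) in order to cover every $\delta\in(0,1)$.

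**The unregularized method.** AM also analyze a slower algorithm, MB-MSG, as preparation for their main result. We do not treat it here.

## A Proof of Theorem 1

### A.1 Sufficient condition

**Lemma A.1.** *Let $M$ be symmetric, $R=\text{Top-k}(M)$, $Q\in\mathcal P_k$, and $r=k-\langle R,Q\rangle$. Then $r\ge0$ and*

$$
\Delta(M)\,r\le\langle M,\,R-Q\rangle\le\big(\lambda_1(M)-\lambda_d(M)\big)\,r.
$$

*If $\Delta(M)\ge1$, then $\Pi(M)=R$.*

*Proof.* Let $q_i\in[0,1]$ be the diagonal entries of $Q$ in the eigenbasis defining $R$. They sum to $k$, so $r=\sum_{i\le k}(1-q_i)=\sum_{i>k}q_i\ge0$. Both bounds follow from

$$
\langle M,R-Q\rangle=\sum_{i\le k}\lambda_i(M)(1-q_i)-\sum_{i>k}\lambda_i(M)\,q_i .
$$

If $\Delta(M)\ge1$, then $\langle M-R,Q-R\rangle=r-\langle M,R-Q\rangle\le0$ for every $Q\in\mathcal P_k$, which is (3). $\square$

Apply the lemma with $M=C$ and $Q=P$. The affine function $g(P)=\langle C-\lambda P^*,P^*-P\rangle$ equals $f(P)-\lambda r$, and $0\le\lambda r\le f(P)/2$. Hence

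$$
0\le g\le f\le2g\qquad\text{on }\mathcal P_k. \tag{8}
$$

If $P$ is a rank-$k$ projection, then $r=\frac12\|P-P^*\|_F^2$, so

$$
\lambda\|P-P^*\|_F^2\le f(P)\le\tfrac12\|P-P^*\|_F^2. \tag{9}
$$

The warm start satisfies $\langle C_0,P_1-P^*\rangle\ge0$, so $f(P_1)\le\langle E_0,P_1-P^*\rangle\le\|E_0\|_F\|P_1-P^*\|_F$. Together with (9), this gives

$$
\|P_1-P^*\|_F\le\|E_0\|_F/\lambda,\qquad f(P_1)\le\|E_0\|_F^2/\lambda. \tag{10}
$$

**Lemma A.2.** *Each step of Algorithm 1 has the following properties.*

*(a) $w_{t+1}\,g(P_{t+1})\le w_t\,g(P_t)+\frac14\|E_t\|_F^2$.*

*(b) If $P_t$ is a rank-$k$ projection, $f(P_t)\le\Delta/16$ and $\|E_t\|_F\le\Delta/4$, then $P_{t+1}=\text{Top-k}(M_t)$.*

*Proof.* (a) Let $Q=(w_tP_t+\lambda P^*)/w_{t+1}\in\mathcal P_k$ and $D=Q-P_{t+1}$. Then

$$
w_{t+1}(M_t-P_{t+1})=w_{t+1}D+(C-\lambda P^*)+E_t .
$$

By (3), this matrix has nonpositive inner product with $D$. Therefore

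$$
g(P_{t+1})-g(Q)=\langle C-\lambda P^*,D\rangle\le\|E_t\|_F\|D\|_F-w_{t+1}\|D\|_F^2\le\frac{\|E_t\|_F^2}{4w_{t+1}}.
$$

Since $g$ is affine and $g(P^*)=0$, we have $g(Q)=w_t\,g(P_t)/w_{t+1}$, and (a) follows.

(b) Take unit vectors $u\in\operatorname{range}P_t$ and $v\in\ker P_t$. By Ky Fan's maximum principle, the inner product of $C$ with a rank-$j$ projection is at most $\sum_{i\le j}\lambda_i(C)$. Applied to $P_t-uu^\top$ and $P_t+vv^\top$, this gives

$$
u^\top Cu\ge\lambda_k(C)-f(P_t),\qquad v^\top Cv\le\lambda_{k+1}(C)+f(P_t).
$$

Since $\|uu^\top-vv^\top\|_F=\sqrt2$,

$$
u^\top C_tu-v^\top C_tv\ge\Delta-2f(P_t)-\sqrt2\,\|E_t\|_F\ge\Big(1-\frac18-\frac{\sqrt2}4\Big)\Delta\ge\lambda .
$$

Thus $u^\top M_tu-v^\top M_tv\ge(w_t+\lambda)/w_{t+1}=1$ for all such $u$ and $v$. By the Courant–Fischer theorem, $\lambda_k(M_t)\ge\min_uu^\top M_tu$ and $\lambda_{k+1}(M_t)\le\max_vv^\top M_tv$. Hence $\Delta(M_t)\ge1$, and Lemma A.1 applies. $\square$

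### A.2 Convergence from a warm start

Let $Y$ be a function of $m$ independent variables that changes by at most $c$ when any one of them is replaced. McDiarmid's (1989) inequality states that, for $\ell>0$, we have $Y\le\mathbb EY+c\sqrt{m\ell/2}$ with probability at least $1-e^{-\ell}$. If $Y\ge0$, then on the same event

$$
Y^2\le2\,\mathbb EY^2+c^2m\ell. \tag{11}
$$

**Lemma A.3.** *Let $Y_t=w_t\|P_t-P^*\|_F$. Then $\mathbb E[Y_t^2\mid P_1]\le Y_1^2+(t-1)/n$. For each fixed $t\ge1$, consider the inequalities*

$$
\|E_0\|_F^2\le\frac{2L_0}{n_0},\qquad\|E_t\|_F^2\le\frac{2L}n,\qquad Y_t^2\le2Y_1^2+\frac{2L(t-1)}n. \tag{12}
$$

*The first fails with probability at most $e^{1-L_0}$, and each of the others with probability at most $e^{1-L}$.*

*Proof.* By independence, $\mathbb E\|E_t\|_F^2\le\mathbb E\|x\|^4/n\le1/n$. Also $\|xx^\top-yy^\top\|_F^2\le\|x\|^4+\|y\|^4\le2$, so replacing one sample changes $C_t$ by at most $\sqrt2/n$ in Frobenius norm. Now (11), with $m=n$, $c=\sqrt2/n$ and $\ell=L-1$, gives the second inequality. The first is identical, with $n_0,L_0$ in place of $n,L$.

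For the claims about $Y_t$, condition on $P_1$. The matrix $(w_tP^*+C)/w_{t+1}$ has top-$k$ projection $P^*$ and eigengap $(w_t+\Delta)/(w_t+\lambda)\ge1$. By Lemma A.1, the constant sequence $P'_t=P^*$ is therefore a run of (6) with inputs $C'_t=C$. So (7) gives

$$
Y_{t+1}\le\|w_t(P_t-P^*)+E_t\|_F .
$$

The matrix $E_t$ has mean zero and is independent of the earlier batches. Squaring and taking expectations gives $\mathbb E[Y_{t+1}^2\mid P_1]\le\mathbb E[Y_t^2\mid P_1]+1/n$, which proves the moment bound.

Next let $(P'_t)$ be the run obtained by replacing one sample in batch $s\ge1$. The quantity $w_t\|P_t-P'_t\|_F$ is zero for $t\le s$. By (7), it is at most $\sqrt2/n$ at $t=s+1$ and does not increase afterwards. By the triangle inequality, $Y_t$ changes by at most $\sqrt2/n$. Then (11), with $m=(t-1)n$ and $\ell=L-1$, gives the third inequality. $\square$

### A.3 Putting everything together

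*Proof of Theorem 1.* From (4), $\Delta\le1$ and $(k+1)^2\ge4k$, we get

$$
\frac{L_0}{n_0}\le\frac{\Delta^2}{128k},\qquad\frac{\tau L_0}{n_0}\le\frac{\Delta^2}k,\qquad\frac Ln\le\frac{\Delta^2}{32k}. \tag{13}
$$

The inequalities (12) hold throughout the run, except with probability at most $e^{1-L_0}+2Te^{1-L}=\delta/d\le\delta/2$. Assume that they hold.

*Rank.* By (12) and (13), $\|E_0\|_F\le\Delta/8$ and $\|E_t\|_F\le\Delta/4$. Hence $g(P_1)\le\Delta/32$ by (8) and (10), and $\frac14\|E_t\|_F^2\le\lambda\Delta/32$. Since $w_{t+1}=w_t+\lambda$, Lemma A.2(a) and induction give $g(P_t)\le\Delta/32$ for all $t\le T$. By (8), $f(P_t)\le\Delta/16$. Starting from $P_1$, Lemma A.2(b) now shows that every $P_t$ is a rank-$k$ projection.

*Rate.* By (10), $Y_1\le\tau\|E_0\|_F$. So (12) and (13) give

$$
Y_t^2\le\frac{4\tau^2L_0}{n_0}+\frac{2L(t-1)}n\le\frac{4\Delta^2}k\,(t+\tau-1).
$$

Dividing by $w_t^2=\Delta^2(t+\tau-1)^2/4$ and applying (9) proves (5). $\square$

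## B Proof of Theorem 2

### B.1 Improved rates in expectation

By (8), (10) and (13), $\mathbb Eg(P_1)\le\Delta/(64k)$ and $\frac14\mathbb E\|E_t\|_F^2\le\lambda\Delta/(64k)$. Lemma A.2(a) and (8) then give $\mathbb Ef(P_T)\le\Delta/(32k)$. This settles the case $T<6$, so assume $T\ge6$.

Let $h(P)=g(P)+\frac\lambda2\|P-P^*\|_F^2$. Then $h(P^*)=0$ and $f\le2h$ on $\mathcal P_k$. Up to an additive constant,

$$
H(Q)=h(Q)-\langle E_t,Q\rangle+\frac{w_t}2\|Q-P_t\|_F^2
$$

equals $\frac{w_{t+1}}2\|Q-M_t\|_F^2$. So (3) gives $H(P_{t+1})+\frac{w_{t+1}}2\|Q-P_{t+1}\|_F^2\le H(Q)$ for all $Q\in\mathcal P_k$. Combining this with $\langle E_t,P_{t+1}-P_t\rangle\le\frac{w_t}2\|P_{t+1}-P_t\|_F^2+\|E_t\|_F^2/(2w_t)$ yields

$$
h(P_{t+1})-h(Q)\le\frac{w_t}2\|Q-P_t\|_F^2-\frac{w_{t+1}}2\|Q-P_{t+1}\|_F^2+\langle E_t,P_t-Q\rangle+\frac{\|E_t\|_F^2}{2w_t}. \tag{14}
$$

Set $m=\lfloor T/2\rfloor$, $j=T-m$ and $b=1/(2nw_j)$. For $1\le i\le m$, let $S_i=\frac1i\sum_{t=T-i+1}^T\mathbb Eh(P_t)$. Take $Q=P_{T-i}$ or $Q=P^*$, and sum (14) over $t=T-i,\dots,T-1$. The distances telescope and the inner products have mean zero, so

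$$
S_i\le\mathbb Eh(Q)+\frac{w_{T-i}}{2i}\,\mathbb E\|Q-P_{T-i}\|_F^2+b. \tag{15}
$$

With $Q=P_{T-i}$ and $i<m$, this gives

$$
(i+1)S_{i+1}=iS_i+\mathbb Eh(P_{T-i})\ge(i+1)S_i-b .
$$

Hence $\mathbb Eh(P_T)=S_1\le S_m+b\log T$. Now use (15) with $Q=P^*$ and $i=m$. Since $1+\log T\le L$,

$$
\mathbb Eh(P_T)\le\frac{\mathbb EY_j^2}{2mw_j}+bL .
$$

Lemma A.3, (10), (13) and $L_0\ge2$ give $\mathbb EY_j^2\le\tau^2/n_0+(j-1)/n\le\Delta w_j/k$. By (13), $bL\le\Delta/(32k(j-1))$. Both $m$ and $j-1$ are at least $T/3$, so

$$
\mathbb Ef(P_T)\le2\Big(\frac32+\frac3{32}\Big)\frac\Delta{kT}\le\frac{4\Delta}{kT}.
$$

### B.2 The conditioning event

The event $\mathcal A$ is defined by a spectral-norm threshold, and only for this reason do we use a matrix inequality. Theorem 3.6 of Tropp (2012) states that, for independent symmetric random matrices $X_i$ and $\theta>0$,

$$
\mathbb P\Big(\lambda_1\Big(\sum_iX_i\Big)\ge s\Big)\le e^{-\theta s}\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta X_i}\Big).
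$$

Suppose $\|x\|^2\le\rho$. For every real $\theta$,

$$
\mathbb Ee^{\theta xx^\top}\preceq I+\frac{e^{\theta\rho}-1}\rho\,C\preceq\exp\Big(\theta C+\frac{\theta^2\rho^2}8I\Big).
$$

The first step is convexity of the exponential on $[0,\rho]$, and the second is Hoeffding's lemma applied to each eigenvalue of $C$. Apply Tropp's bound to the $n$ summands $\pm x_ix_i^\top$ together with the deterministic summand $\mp nC$, taking $s=n\epsilon$ and $\theta=4\epsilon/\rho^2$. Since $\log$ and $\operatorname{Tr}\exp$ are monotone in the semidefinite order,

$$
\mathbb P(\|E_t\|\ge\epsilon)\le2d\exp(-2n\epsilon^2/\rho^2).
$$

For $\epsilon=\Delta/(8(k+1))$, either hypothesis of Theorem 2 makes this at most $2de^{-L}$. A union bound and Theorem 1 give

$$
\mathbb P(\mathcal A)\ge1-\frac\delta2-\frac{2\delta}{3e}\ge1-\frac{3\delta}4\ge\frac14 .
$$

As $f\ge0$, we conclude that $\mathbb E[f(P_T)\mid\mathcal A]\le4\,\mathbb Ef(P_T)\le16\Delta/(kT)$. $\square$

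**Remark.** The additional hypothesis cannot simply be dropped. Let $d=2$ and $k=1$, and let $x$ be uniform on the four points $(\pm\sqrt3/2,\pm1/2)$. Then $\Delta=1/2$, and the smallest batch size allowed by (4) is $n=\lceil128L\rceil$. Here $\|E_t\|=\frac{\sqrt3}4|\bar\sigma|$, where $\bar\sigma$ is the mean of $n$ independent uniform signs. A batch therefore violates the threshold when $|\bar\sigma|>z=1/\sqrt{192}$.

The Cramér rate function of a uniform sign is at most $z^2$ at $z$. So for fixed $\delta$, each batch violates the threshold with probability at least $T^{-2/3-o(1)}$. The batches are independent, and hence $\mathbb P(\mathcal A)\to0$ as $T\to\infty$. Theorem 1 and the unconditional bound in Theorem 2 still hold for this distribution.
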